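\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{dsfont,bm,paralist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathds{1}}
\newcommand{\cC}{\mathcal{C}}
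\newcommand{\cG}{\mathcal{G}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bpi}{\bm{\pi}}

\begin{document}

\title[Exceedances under monotone normalization]{Multivariate threshold exceedances under monotone normalization: limit distributions, layers, and copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the generalized Pareto approximation of multivariate threshold exceedances, components that are not extreme collapse onto a lower boundary. We determine the limits that arise when location--scale normalization is replaced by arbitrary nondecreasing, threshold-dependent maps of the components. We assume that the thresholds increase, that the exceedance probability decays without asymptotic jumps, and that the limit margins have no atoms at or above the threshold. The limits are then exactly the monotone images of lexicographically ordered pairs $(L_j, S_j \pm E)$, where $E$ is unit exponential and independent of $(\bL,\bS)$, the largest pair $(L_j,S_j)$ is $(0,0)$, and the $j$-th sign is a function of $L_j$ that is positive at zero. A representation of the same form holds for any definition of an exceedance if the size of the excess converges jointly. For vectors with continuous margins, we also find all limit copulas, both for exceedances in some component and for exceedances in every component. In the first case, those that can be represented without minus signs form the closure of the copulas of continuous generalized Pareto distributions. This closure contains the limit for Gaussian vectors but not the one for bivariate Student vectors.
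\end{abstract}

\maketitle

\section{Introduction}

Multivariate generalized Pareto (GP) distributions describe a random vector given that at least one of its components exceeds a high threshold \citep{rootzen2006}. On a standard scale, a GP vector is of the form $\bS + E$, with $E$ a unit exponential variable and $\bS$ an independent spectral vector whose largest component is zero \citep[Section~4]{rsw2018}.

The description is informative only about components that are of the same order as their thresholds. For the others, $S_j = -\infty$, and the limit puts mass on a lower boundary. \citet[Section~6]{rsw2018} compute this mass and interpret it as the probability of falling outside the range of the max-stable model; see also \citet{mourahib2023}. Under asymptotic independence, the lower boundaries carry all of the mass.

Conditional extreme value models recover part of what is lost. They condition on a single component and apply other location--scale normalizations to the remaining ones \citep{heffernan2004,heffernan2007}. However, a single vector may call for several such normalizations at once \citep{drees2017,tendijck2023}, and the existence of a limit depends on the marginal scale. Since marginal scales are largely a matter of convention, it is natural to allow every nondecreasing normalization and to ask which limits are then possible.

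We show that the answer is still given by a spectral representation. The value $-\infty$ has to be replaced by an ordered family of copies of the real line. Each component receives a random label $L_j$ that selects a copy, and $S_j + E$ becomes
\begin{equation}
\label{eq:intro}
  Y_j = \bigl( L_j, \; S_j + \delta_j(L_j) \, E \bigr), \qquad \delta_j(L_j) \in \{-1, 1\}.
\end{equation}
Pairs are compared lexicographically and the largest pair $(L_j, S_j)$ equals $(0,0)$. Along the threshold paths of Section~\ref{sec:basics}, the limits without marginal atoms at or above the threshold are precisely the monotone images of such vectors (Theorem~\ref{thm:main}). No regular variation, density or dependence condition is assumed, and atoms below the threshold are allowed. Apart from the constraint on the largest pair, \eqref{eq:intro} holds for any definition of an exceedance and any number of components, provided the size of the excess converges jointly (Theorem~\ref{thm:general}).

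We call the atoms of $L_j$ layers. The label zero carries the ordinary GP distribution. In the continuous case, every other layer can be standardized as well, by a transformation that does not depend on the threshold, and the residual is then asymptotically independent of the excess (Theorem~\ref{thm:standard}). For vectors with continuous margins we also determine all limits of the copula of the exceedances (Theorem~\ref{thm:copula}). Such a limit can be approximated by copulas of ordinary GP distributions if and only if no minus signs are needed in \eqref{eq:intro} (Theorem~\ref{thm:closure}). This distinction cuts across the one between asymptotic dependence and independence: the approximation is possible for Gaussian vectors and impossible for bivariate Student vectors.

The closest earlier work is that of \citet{durante2012} and \citet{jaworski2013a,jaworski2013b}, who characterize the copulas that are invariant under truncation of one variable and study the associated limits. For finitely many components with continuous margins, Theorem~\ref{thm:general} is essentially a probabilistic form of their classification. The case with atoms, which includes GP distributions with boundary mass, needs a different argument, because the copulas need not converge. So does Theorem~\ref{thm:copula}, in which the size of the excess is not assumed to converge jointly. Limit copulas for exceedances in all components were obtained by \citet{juri2002} and \citet{charpentier2006} for bivariate vectors under Archimedean or regular variation conditions. Monotone normalization of maxima goes back to \citet{pancheva1985}. Our main tool is that certain conditional probabilities cannot cross one another's translates, a type of argument familiar from Aubry--Mather theory \citep{bangert1988}.

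Section~\ref{sec:basics} fixes the setting and Section~\ref{sec:repr} introduces the vectors \eqref{eq:intro}. The limit theorems are stated in Section~\ref{sec:limit}. They are applied to lower boundaries in Section~\ref{sec:margin} and to copulas in Section~\ref{sec:cop}. Section~\ref{sec:ex} contains examples, and Appendix~\ref{app:proofs} contains the proofs.

\subsection*{Notation.}
Vectors are in bold and are handled componentwise; in particular, $f_t(\bx) = (f_{t,j}(x_j))_j$. We write $\law$ for the law and $\dto$ for weak convergence. Normalized variables may take values in the compact space $[-\infty,\infty]$. For infinite families, convergence and equality in law refer to finite-dimensional distributions. The quantile function of a distribution function (cdf) $H$ is $H^{-1}(v) = \inf\{z \in \reals : H(z) \ge v\}$. Distances between copulas are measured in the supremum norm. We let $\Lambda$ be $\reals^2$ with the lexicographic order: $(l,x) \le (l',x')$ if $l < l'$, or if $l = l'$ and $x \le x'$. A lower set is a set that contains every point smaller than one of its points.

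\section{Basics}
\label{sec:basics}

Let $\bX$ be a random vector in $\reals^d$ and let $\rho$ stand for either $\max$ or $\min$. A \emph{threshold path} is a map $\bu : [0,\infty) \to [-\infty,\infty]^d$ with nondecreasing components such that the events $A_t = \{ \rho(\bX - \bu(t)) > 0 \}$ satisfy
\begin{equation}
\label{eq:path}
  \Pr(A_t) \sim e^{-t}, \qquad t \to \infty.
\end{equation}
Our main interest is in $\rho = \max$, for which $A_t = \{\bX \not\le \bu(t)\}$. The choice $\rho = \min$ gives exceedances in all components. Infinite thresholds allow for conditioning on a subset of the components.

Condition \eqref{eq:path} fixes the parametrization and excludes asymptotic jumps. Any nondecreasing sequence of thresholds $\bu_n$ with exceedance probabilities $p_n \downarrow 0$ and $p_{n+1}/p_n \to 1$ yields a threshold path: put $\bu(t) = \bu_n$ for $-\log p_n \le t < -\log p_{n+1}$.

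The size of an observation is measured by
\begin{equation}
\label{eq:R}
  R = \sup \{ t \ge 0 : A_t \text{ occurs} \},
\end{equation}
with $R = 0$ if there is no such $t$. We have $A_{t+\eta} \subset \{R > t\} \subset A_t$ for all $\eta > 0$. Hence conditioning on $A_t$ and on $R > t$ are asymptotically equivalent, and in both cases $R - t$ is asymptotically unit exponential.

A spectral random vector in the sense of \citet{rsw2018} is a vector $\bS$ in $[-\infty,0]^d$ with $\max(\bS) = 0$ almost surely and $\pi_j = \expec[e^{S_j}] > 0$ for all $j$. The GP distributions are, up to increasing marginal transformations, the laws of $\bS + E$ with $E$ an independent unit exponential variable. The stable tail dependence function is $\ell(\bm{y}) = \expec[\max(\bm{y} e^{\bS}/\bpi)]$, and the mass on the $j$-th lower boundary is $\Pr(S_j = -\infty)$.

\section{Stochastic representations}
\label{sec:repr}

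\begin{definition}
\label{def:layered}
Let $J$ be a set, let $(L_j,S_j)_{j \in J}$ be random elements of $\Lambda$, let $E$ be an independent unit exponential variable, and let $\delta_j : \reals \to \{-1,1\}$ be Borel functions. The family $\bY = (Y_j)_{j \in J}$ in \eqref{eq:intro} is a \emph{layered vector} with \emph{driver} $E$. Its \emph{rank vector} $\bV$ is given by
\[
  V_j = K_j(Y_j), \qquad \text{where } K_j(y) = \Pr(Y_j \le y), \quad y \in \Lambda.
\]
An atom $l$ of $L_j$ is a \emph{layer} of component $j$. It is \emph{rising} if $\delta_j(l) = 1$ and \emph{falling} if $\delta_j(l) = -1$.
\end{definition}

If $l$ is not a layer, then $K_j(l,x)$ does not depend on $x$. The continuous part of $\law(L_j)$ thus describes observations whose rank is unaffected by the size of the excess. Put
\[
  \psi_{t,j}(v) = \Pr(V_j \le v \mid E > t), \qquad t \ge 0.
\]

\begin{proposition}
\label{prop:ranks}
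Every layered vector has the following properties.
\begin{compactenum}[(i)]
\item Each $V_j$ is uniform on $(0,1)$.
\item If $h : \Lambda \to [-\infty,\infty]$ is nondecreasing and $h(Y_j)$ has cdf $H$, then $h(Y_j) = H^{-1}(V_j)$ almost surely.
\item For $t \ge 0$, we have $\psi_{t,j}(K_j(l,x)) = K_j(l, x - \delta_j(l) t)$ and
\begin{equation}
\label{eq:stable}
  \law( \psi_t(\bV), \, E - t \mid E > t ) = \law(\bV, E).
\end{equation}
\item Let $t > 0$. If $\Pr(L_j < l) < v < \Pr(L_j \le l)$ for a layer $l$, then $\psi_{t,j}(v) < v$ if $l$ is rising and $\psi_{t,j}(v) > v$ if $l$ is falling. For all other $v \in [0,1]$, we have $\psi_{t,j}(v) = v$.
\end{compactenum}
\end{proposition}

For finite $J$, we call the cdf of $\bV$ the copula of $\bY$. By (ii), the monotone images of $\bY$ are the vectors $(H_j^{-1}(V_j))_j$. By (iv), the order, masses and signs of the layers are identifiable from $\law(\bV,E)$.

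\begin{definition}
\label{def:LGP}
A layered vector with $J = \{1,\ldots,d\}$ is a \emph{layered GP vector of type $\rho$} if $\delta_j(0) = 1$ for all $j$ and, in the order of $\Lambda$,
\[
  \rho \{ (L_1,S_1), \ldots, (L_d,S_d) \} = (0,0) \quad \text{almost surely}.
\]
For type $\max$, we put $\pi_j = \expec[ e^{S_j} \1(L_j = 0) ]$.
\end{definition}

\begin{proposition}
\label{prop:stable}
Let $\bY$ be a layered GP vector of type $\rho$. Then $u_j(t) = K_j(0,t)$ defines a threshold path for $\bV$, with $A_t = \{E > t\}$ almost surely. For type $\max$, we have $K_j(0,t) = 1 - \pi_j e^{-t}$ for $t \ge 0$. If moreover $\pi_j > 0$, then, conditionally on $Y_j > (0,t)$, the variable $S_j + E - t$ is unit exponential and independent of $(\bL,\bS)$, and the law of $(\bL,\bS)$ does not depend on $t \ge 0$.
\end{proposition}

\section{Limit distributions}
\label{sec:limit}

We begin with a result that does not depend on how exceedances are defined. In it, $R$ can be any risk variable, after transformation to the exponential scale.

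\begin{theorem}
\label{thm:general}
Let $R$ and $\bX = (X_j)_{j \in J}$ be real random variables, with $J$ an arbitrary set, and let $f_{t,j} : \reals \to [-\infty,\infty]$ be nondecreasing. Suppose that
\begin{equation}
\label{eq:joint}
  \law( f_t(\bX), \, R - t \mid R > t ) \dto \law(\bZ, E), \qquad t \to \infty,
\end{equation}
with $E$ unit exponential, and let $H_j$ be the cdf of $Z_j$. Then there is a layered vector, with rank vector $\bV$ and driver $E$, such that
\begin{equation}
\label{eq:rep}
  (\bZ, E) \eqd \bigl( (H_j^{-1}(V_j))_{j \in J}, \, E \bigr).
\end{equation}
Conversely, for any layered vector and any distributions $H_j$ on $[-\infty,\infty]$, the right-hand side of \eqref{eq:rep} is a limit in \eqref{eq:joint}.
\end{theorem}

For exceedances in at least one component, joint convergence need not be assumed.

\begin{theorem}
\label{thm:main}
Let $\bu$ be a threshold path for a random vector $\bX$ in $\reals^d$, with $\rho = \max$. Let $f_{t,j} : [-\infty,\infty] \to [-\infty,\infty]$ be nondecreasing, with $f_{t,j}(u_j(t)) = 0$. Suppose that
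\begin{equation}
\label{eq:limit}
  \law( f_t(\bX) \mid \bX \not\le \bu(t) ) \dto H, \qquad t \to \infty,
\end{equation}
where the margins $H_1,\ldots,H_d$ have no atoms in $[0,\infty]$. Then
\begin{equation}
\label{eq:H}
  H = \law \bigl( H_1^{-1}(V_1), \ldots, H_d^{-1}(V_d) \bigr),
\end{equation}
where $\bV$ is the rank vector of a layered GP vector of type $\max$ with $\pi_j = 1 - H_j(0)$ for all $j$. Moreover, \eqref{eq:joint} and \eqref{eq:rep} hold with $R$ as in \eqref{eq:R}.

Conversely, take any layered GP vector of type $\max$ and any distributions $H_j$ on $[-\infty,\infty]$ without atoms in $[0,\infty]$ such that $1 - H_j(0) = \pi_j$. Then \eqref{eq:H} is a limit in \eqref{eq:limit}.
\end{theorem}

The usual GP limit is the special case in which $f_{t,j}$ is affine, truncated at the lower endpoint, and all negative labels are mapped to that endpoint.

\begin{remark}[Model construction]
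Under asymptotic independence there is no constraint linking the $d$ conditional models. Draw an index $i$ with probability $\pi_i$, put $(L_i,S_i) = (0,0)$, and give the other pairs any joint law with negative labels, depending on $i$ in any way. By Theorem~\ref{thm:main}, the result is a possible limit, whatever signs are assigned to the negative labels.
\end{remark}

\section{Margins and lower boundaries}
\label{sec:margin}

For $l \in \reals$, let $S_j^{l}$ be $-\infty$, $S_j$ or $+\infty$ according to whether $L_j < l$, $L_j = l$ or $L_j > l$. The vector $\bS^0 = (S_j^0)_j$ provides the link with the classical theory.

\begin{corollary}
\label{cor:classical}
Under the conditions of the first part of Theorem~\ref{thm:main}, for all $\bx \in \reals^d$,
\[
  \lim_{t \to \infty} e^t \Pr \{ \exists j : X_j > u_j(t + x_j) \} = \expec [ e^{\max(\bS^0 - \bx)} ].
\]
\end{corollary}

If all $\pi_j$ are positive, then $\bS^0$ is a spectral random vector and the limit equals $\ell(\bpi e^{-\bx})$. The mass of the corresponding GP distribution on the $j$-th lower boundary is $\Pr(L_j < 0)$. The negative labels thus describe what the boundary contains. The next result shows that each layer inside it has a fixed scale on which it behaves like the top one, up to sign.

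\begin{theorem}
\label{thm:standard}
Assume \eqref{eq:joint} and \eqref{eq:rep}. Let $j$ be such that $X_j$ and $Z_j$ have no atoms, and let $l$ be a layer of component $j$. There is a nondecreasing function $g_{j,l} : \reals \to [-\infty,\infty]$, not depending on $t$, such that
\[
  \law \bigl( g_{j,l}(X_j) - \delta_j(l) R, \; R - t \bigm| R > t \bigr) \dto \law( S_j^{l}, E ), \qquad t \to \infty.
\]
The convergence holds jointly for any finite collection of such pairs $(j,l)$. In particular, the residuals are jointly asymptotically independent of the excess.
\end{theorem}

Layer by layer, this is a limit of the form used by \citet{heffernan2004}, with slope $\pm 1$ and no scaling. For location--scale limits, standardization is discussed by \citet{heffernan2007}, \citet{das2011} and \citet{drees2017}.

\begin{remark}[Location--scale normalization]
\label{rem:affine}
Suppose that the maps $f_{t,j}$ in \eqref{eq:joint} are affine and that $Z_j$ has no atoms. By convergence of types, $\psi_{1,j} \circ H_j = H_j \circ T$ for an increasing affine map $T$. If $T$ is the identity, there are no layers. Otherwise, let $v \in (0,1)$ be fixed by $\psi_{1,j}$. Then $T$ maps the compact interval $\{H_j = v\}$ into itself, so this interval contains the unique fixed point of $T$, at which $T(z) - z$ changes sign. By Proposition~\ref{prop:ranks}(iv), $L_j$ is then concentrated on one layer or on two layers of opposite signs. No other configuration can be resolved by affine normalization, whichever marginal scale is used for $X_j$.
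\end{remark}

\section{Copulas and stability}
\label{sec:cop}

Let $\bX$ have continuous margins and let $C_t$ be the copula of $\bX$ given $A_t$. It involves no normalizing functions at all. Let $\cC_\rho$ be the set of copulas of layered GP vectors of type $\rho$. In the following result, nothing is assumed about the relative speeds of the $d$ thresholds.

\begin{theorem}
\label{thm:copula}
Let $\rho$ be $\max$ or $\min$.
\begin{compactenum}[(i)]
\item The set $\cC_\rho$ is compact.
\item If $\bX$ has continuous margins and, along some threshold path,
\begin{equation}
\label{eq:slow}
  \lim_{t \to \infty} \lVert C_{t+s} - C_t \rVert_\infty = 0 \quad \text{for every } s > 0,
\end{equation}
then the distance from $C_t$ to $\cC_\rho$ tends to zero. In particular, if $C_t$ converges, then its limit belongs to $\cC_\rho$.
\item If $\bX$ has cdf $C \in \cC_\rho$, then there is a threshold path along which $C_t = C$ for all $t$.
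\end{compactenum}
\end{theorem}

Hence the limit copulas, the copulas that are stable along a threshold path, and the copulas of layered GP vectors are the same.

Let $\cG$ be the set of copulas of ordinary GP distributions without boundary mass, that is, of vectors $\bS + E$ with $\bS$ a real-valued spectral vector. Membership of $\cG$ is a condition on the whole unit cube, unlike the notion of a generalized Pareto copula in \citet{falk2019}, which concerns a neighbourhood of the upper corner.

\begin{theorem}
\label{thm:closure}
A copula belongs to the closure of $\cG$ if and only if it is the copula of a layered GP vector of type $\max$ without falling layers.
\end{theorem}

\begin{corollary}
\label{cor:RTI}
Let $\bX$ have continuous margins and satisfy \eqref{eq:slow} with $\rho = \max$. Suppose that $\Pr(X_k \le x \mid X_j > y)$ is nonincreasing in $y$ for all $x$ and all $j \ne k$. Then the distance from $C_t$ to $\cG$ tends to zero.
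\end{corollary}

\begin{remark}[Scope]
Corollary~\ref{cor:RTI} applies whether or not $\bX$ is asymptotically dependent. It supports the use of GP dependence structures with freely chosen margins below the threshold. The approximation is in absolute error, however. It does not give relative errors for events of vanishing conditional probability, such as joint exceedances under asymptotic independence.
\end{remark}

\section{Examples}
\label{sec:ex}

\begin{proposition}
\label{prop:ex}
Let $\rho = \max$. In each of the following cases, $C_t$ converges.
\begin{compactenum}[(i)]
\item Let $\bX$ be Gaussian with standard margins and correlations $r_{jk} \in (-1,1)$ for $j \ne k$, and let all thresholds be equal. The limit belongs to the closure of $\cG$.
\item Let $\bX$ be a nonsingular bivariate Student vector with standard margins, and let both thresholds be equal. The limit does not belong to the closure of $\cG$.
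\item Let $\bX = (W_1, \alpha W_1 + W_2)$, where $W_1, W_2$ are unit exponential, $\alpha$ is a random variable in $(0,a]$ for some $a < 1$, and the three are independent. Let $\bu(t) = (t + \log 2, \, t + \log(2\kappa))$ with $\kappa = \expec[1/(1-\alpha)]$. The limit is the copula of a layered GP vector which, with probability $1/2$, equals
\[
  Y_1 = (0, E), \qquad Y_2 = (\alpha - 1, \; W_2/\alpha + E),
\]
and which otherwise has $Y_2 = (0,E)$ and a negative, continuously distributed label $L_1$.
\end{compactenum}
\end{proposition}

In (iii), the label plays the role of a random slope, and every atom of $\alpha$ gives a rising layer. There may thus be infinitely many layers, mixed in any way with a continuous part. By Remark~\ref{rem:affine}, one atom is already enough to rule out a continuous limit under location--scale normalization.

\appendix

\section{Proofs}
\label{app:proofs}

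We often use the following \emph{nesting principle}. If one of two events contains the other and their probabilities are equal, then they agree almost surely. If their probabilities have a common limit, then the probability of their difference tends to zero. The principle applies to any two events of the form $\{\xi \in B\}$, where $\xi$ is a given variable and $B$ is a lower set of $\reals$ or of $\Lambda$. Such sets are Borel.

\subsection*{Proofs for Section~\ref{sec:repr}}

\begin{proof}[Proof of Proposition~\ref{prop:ranks}]
Since $E$ is continuous and independent of $(L_j,S_j)$, the variable $Y_j$ has no atoms. The moment $\expec[V_j^k]$ is the probability that the first of $k+1$ independent copies of $Y_j$ is the largest, which is $1/(k+1)$. This gives (i). By nesting,
\begin{equation}
\label{eq:lower}
  \{ Y_j \in B \} = \{ V_j \le \Pr(Y_j \in B) \} \quad \text{almost surely}
\end{equation}
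for every lower set $B \subset \Lambda$. Taking $B = \{h \le z\}$ for rational $z$ gives (ii).

Given $E > t$, the variable $E' = E - t$ is unit exponential and independent of $(\bL,\bS)$. Let $\bY'$ be the layered vector with driver $E'$. Then $Y_j$ is the image of $Y_j'$ under the increasing bijection $(l,x) \mapsto (l, x + \delta_j(l)t)$ of $\Lambda$. With \eqref{eq:lower}, this gives the formula for $\psi_{t,j}$. Further, $\psi_{t,j}(V_j)$ is a nondecreasing function of $Y_j'$ and is conditionally uniform, so it equals $K_j(Y_j')$ by (ii). This proves (iii).

The function $K_j(l,\cdot)$ is continuous, with limits $\Pr(L_j < l)$ and $\Pr(L_j \le l)$. For a rising layer, its density at $x$ is $\expec[e^{S_j - x} \1(L_j = l, S_j < x)]$. It is therefore strictly increasing wherever it lies strictly between its limits, and the same holds for a falling layer by symmetry. The first part of (iv) now follows from (iii). Any other $v$ equals $\Pr(L_j \in B)$ for a lower set $B \subset \reals$, so that $\{V_j \le v\}$ is independent of $E$ by \eqref{eq:lower}.
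\end{proof}

For later use, put $V_j(s) = K_j(L_j, S_j + \delta_j(L_j)s)$, so that $V_j = V_j(E)$. The exponential density being bounded by one, the path $s \mapsto V_j(s)$ is monotone and $1$-Lipschitz. Translating the $j$-th copy of $\Lambda$, or applying a strictly increasing map to its labels, does not change $\bV$ if $\delta_j$ is transformed accordingly.

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We have $\rho(Y_1,\ldots,Y_d) = (0,E)$, and $\{V_j > K_j(0,t)\} = \{Y_j > (0,t)\}$ almost surely by \eqref{eq:lower}. This gives the first claim. For type $\max$, the event $Y_j > (0,t)$ means that $L_j = 0$ and $E > t - S_j$, where $t - S_j \ge 0$. Given $(\bL,\bS)$, it has probability $e^{S_j - t} \1(L_j = 0)$. The remaining claims follow from the lack of memory of $E$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:limit}}

The main step is a version of Theorem~\ref{thm:general} for sequences of models.

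\begin{lemma}
\label{lem:core}
For each $n$, let $R^n$ and $\bX^n = (X_j^n)_{j \in J}$ be real random variables, and let $f^n_{a,j} : \reals \to [-\infty,\infty]$ be nondecreasing for $a \ge 0$. Suppose that, for every $a \ge 0$,
\[
  \law( f^n_a(\bX^n), \, R^n - a \mid R^n > a ) \dto \law(\bZ,E), \qquad n \to \infty,
\]
where $E$ is unit exponential. Then \eqref{eq:rep} holds for some layered vector.
\end{lemma}

\begin{proof}
Let $Q_j$ be a countable dense set of reals that are not atoms of $Z_j$. Below, $\bz = (z_j)$ ranges over vectors indexed by finite subsets of $J$, with $z_j \in Q_j$, and inequalities involving $\bz$ concern these indices only. For $s \ge 0$ and $\eta > 0$, put
\[
  m^\eta(s,\bz) = \Pr( \bZ \le \bz \mid s < E \le s + \eta ),
\]
and write $m_j^\eta(s,z)$ when there is a single index $j$. By assumption, for $0 \le a \le r$,
\begin{equation}
\label{eq:window}
  \lim_{n \to \infty} \Pr \{ f^n_a(\bX^n) \le \bz \mid r < R^n \le r + \eta \} = m^\eta(r - a, \bz).
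\end{equation}
As $\eta \downarrow 0$, the function $m^\eta(s,\bz)$ converges for almost every $s$ to $m(s,\bz) = \Pr(\bZ \le \bz \mid E = s)$, and likewise $m_j^\eta(s,z) \to m_j(s,z)$.

\emph{Step 1: a common conditional copula.}
By a copula on $J$ we mean a consistent family of finite-dimensional copulas. These are $1$-Lipschitz in each argument and form a compact set for pointwise convergence. By the distributional transform \citep{ruschendorf2009}, every family $(\xi_j)_{j \in J}$ of real variables has a copula $D$ such that $\Pr(\forall j : \xi_j \in B_j) = D((\Pr(\xi_j \in B_j))_j)$ for all finite collections of lower sets $B_j$.

For $k \in \mathbb{N}$, take such a copula for $\bX^n$ given $k < R^n \le k + 1/k$, and let $D_k$ be a cluster point as $n \to \infty$. The sets $\{f^n_{a,j} \le z_j\}$ are lower sets. Using \eqref{eq:window} with $r = k$ and $a = k - s$, we obtain
\[
  m^{1/k}(s,\bz) = D_k \bigl( (m_j^{1/k}(s,z_j))_j \bigr), \qquad 0 \le s \le k.
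\]
If $D$ is a cluster point of $(D_k)$, then, for every $\bz$,
\begin{equation}
\label{eq:D}
  m(s,\bz) = D \bigl( (m_j(s,z_j))_j \bigr) \quad \text{for almost every } s.
\end{equation}

\emph{Step 2: translates do not cross.}
Fix $j$, and let $z,z' \in Q_j$ and $a,a' \ge 0$. One of the lower sets $\{f^n_{a,j} \le z\}$ and $\{f^n_{a',j} \le z'\}$ contains the other, and the same inclusion holds for infinitely many $n$. By \eqref{eq:window}, the difference
\begin{equation}
\label{eq:diff}
  m_j^\eta(r-a,z) - m_j^\eta(r-a',z')
\end{equation}
does not take both signs as $(r,\eta)$ ranges over $[a \vee a',\infty) \times (0,\infty)$.

Take $z' = z$, $a' = 0$ and $a = 2^{-k}$. The same sign occurs for infinitely many $k$. The continuous functions $m_j^\eta(\cdot,z)$ are therefore all monotone in the same direction. Hence $m_j(\cdot,z)$ has a monotone, right-continuous version on $[0,\infty)$, which we denote by $m_z$. Letting $\eta \downarrow 0$ in \eqref{eq:diff} and using right-continuity, we find that, for all $z,z' \in Q_j$ and $a \in \reals$,
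\begin{equation}
\label{eq:NC}
  m_z(s+a) - m_{z'}(s) \text{ does not take both signs on } \{ s : s \ge 0, \ s + a \ge 0 \}.
\end{equation}

\emph{Step 3: the labels.}
Let $c_z = \lim_{s \to \infty} m_z(s)$, and let $I_z$ be the open interval with endpoints $m_z(0)$ and $c_z$. If $I_z$ is nonempty, call $z$ rising when $m_z$ is nonincreasing and falling otherwise.

No $c_z$ belongs to any $I_{z'}$. Otherwise $m_{z'}$ would take values strictly on both sides of $c_z$, contradicting \eqref{eq:NC} for large $a$. Next, suppose that $I_z$ and $I_{z'}$ intersect. By \eqref{eq:NC} with $a = 0$, the points $z$ and $z'$ are both rising or both falling. Then $c_z$ and $c_{z'}$ are both left endpoints or both right endpoints, and so $c_z = c_{z'}$ by the previous observation.

Consequently, every connected component $I$ of $\bigcup_z I_z$ is a union of nested intervals $I_z$ of the same kind, sharing the endpoint $c_z$. For $u \in (0,1)$, let $\lambda(u)$ be the midpoint of the component containing $u$, and let $\lambda(u) = u$ if there is none. The function $\lambda$ is nondecreasing. Put $\delta = -1$ at the midpoints of the falling components and $\delta = 1$ elsewhere.

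\emph{Step 4: the position within a layer.}
Let $I$ be a rising component, with left endpoint $c$ and midpoint $l$. Consider the points $z$ with $\varnothing \ne I_z \subset I$. For $u \in I$, put
\[
  \tau_z(u) = \inf \{ s \ge 0 : m_z(s) \le u \} \in [0,\infty).
\]
Then $u < m_z(s)$ if and only if $s < \tau_z(u)$, and $\tau_z(u) > 0$ if and only if $u \in I_z$. We claim that
\begin{equation}
\label{eq:tau}
  \tau_z(u) - \tau_{z'}(u) \le \tau_z(u') - \tau_{z'}(u'), \qquad u \in I_z, \ u' \in I_{z'}.
\end{equation}
If not, choose $a$ strictly between the two sides. For $s$ slightly smaller than $\tau_z(u) - a$, we have $s > \tau_{z'}(u) \ge 0$ and $0 < s + a < \tau_z(u)$, so that $m_z(s+a) > u \ge m_{z'}(s)$. For $s$ slightly smaller than $\tau_{z'}(u')$, we have $s > 0$ and $s + a > \tau_z(u') \ge 0$, so that $m_z(s+a) \le u' < m_{z'}(s)$. This contradicts \eqref{eq:NC}.

By \eqref{eq:tau}, the difference $\tau_z - \tau_{z'}$ is constant on $I_z \cap I_{z'}$. Any three of the intervals intersect, so these constants can be written as $x_z - x_{z'}$. We can thus define a Borel function $\sigma$ on $I$ by $\sigma(u) = x_z - \tau_z(u)$ for $u \in I_z$. If $u \in I_z \setminus I_{z'}$, then \eqref{eq:tau} with $u' \in I_z \cap I_{z'}$ gives $\tau_z(u) \le x_z - x_{z'}$, that is, $\sigma(u) \ge x_{z'}$. Hence
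\[
  \tau_z(u) = (x_z - \sigma(u)) \vee 0 \qquad \text{for all } u \in I.
\]
On a falling component, apply this construction to $1 - m_z$ and $1 - u$, and then change the signs of $\sigma$ and $x_z$. Outside the components, put $\sigma = 0$.

Write $y(u,s) = (\lambda(u), \sigma(u) + \delta(\lambda(u))s)$. For $z$ belonging to the rising component $I$ above and for $u \ne c$, we have shown that
\[
  u < m_z(s) \iff y(u,s) < (l, x_z).
\]
Indeed, both sides hold to the left of $I$, both fail to the right of $I$, and on $I$ both say that $\sigma(u) + s < x_z$. Symmetrically, for falling $z$ in a component with midpoint $l$ and for $u \ne c_z$, we have $u > m_z(s)$ if and only if $y(u,s) > (l,x_z)$. Finally, if $m_z$ is constant, then $c_z$ lies in no component, and $u < m_z(s)$ if and only if $\lambda(u) < c_z$.

\emph{Step 5: conclusion.}
Carry out Steps 2--4 for every $j$, obtaining $\lambda_j$, $\sigma_j$ and $\delta_j$. Let $\bU$ have copula $D$ and uniform margins, let $E$ be an independent unit exponential variable, and put $L_j = \lambda_j(U_j)$ and $S_j = \sigma_j(U_j)$. By Step~4, for $z \in Q_j$ the event $\{U_j \le m_j(E,z)\}$ agrees almost surely with $\{Y_j \in B\}$ for a lower set $B \subset \Lambda$. Its probability is $H_j(z)$. By \eqref{eq:lower}, it agrees almost surely with $\{V_j \le H_j(z)\} = \{H_j^{-1}(V_j) \le z\}$. Thus \eqref{eq:D} states that the two sides of \eqref{eq:rep} have the same conditional cdfs given $E$ at all points $\bz$. Since the sets $Q_j$ are dense, \eqref{eq:rep} follows.
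\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:core} with $\bX^n = \bX$, $R^n = R - n$ and $f^n_a = f_{n+a}$. For the converse, take $\bX = \bV$, $R = E$ and $f_{t,j} = H_j^{-1} \circ \psi_{t,j}$, and use \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\pi_j = 1 - H_j(0)$ and let $\bZ \sim H$. The event $\{X_j > u_j(t)\}$ lies between $\{f_{t,j}(X_j) > 0\}$ and $\{f_{t,j}(X_j) \ge 0\}$, so its probability given $A_t$ tends to $\pi_j$. It is contained in $A_t$, and so \eqref{eq:path} yields
\[
  \Pr \{ X_j > u_j(t+s) \mid A_t \} \to \pi_j e^{-s}, \qquad s \ge 0.
\]
If $\pi_j > 0$, choose $z_j(s) \in [0,\infty)$ with $1 - H_j(z_j(s)) = \pi_j e^{-s}$. By nesting, conditionally on $A_t$,
\begin{equation}
\label{eq:match}
  \{ X_j > u_j(t+s) \} \quad \text{and} \quad \{ f_{t,j}(X_j) > z_j(s) \} \quad \text{agree with probability tending to one}.
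\end{equation}
Components with $\pi_j = 0$ make a negligible contribution to $A_{t+s}$. Taking the union over $j$, we obtain \eqref{eq:joint}, where $\{E > s\}$ is almost surely the event that $Z_j > z_j(s)$ for some $j$ with $\pi_j > 0$. Theorem~\ref{thm:general} gives \eqref{eq:rep}. In that representation, $Z_j > z_j(s)$ means $V_j > 1 - \pi_j e^{-s}$, and therefore
\begin{equation}
\label{eq:E}
  e^E = \max_{j} \frac{\pi_j}{1 - V_j} \quad \text{almost surely}.
\end{equation}

It remains to normalize the layered vector. If $\pi_j = 0$, relabel so that $L_j < 0$, and put $\delta_j(0) = 1$. Let $\pi_j > 0$. By \eqref{eq:E}, Fubini's theorem and continuity, almost surely $V_j(s) \le 1 - \pi_j e^{-s}$ for all $s \ge 0$. In particular, $V_j(0) \le 1 - \pi_j$. Since $V_j(E) > 1 - \pi_j$ with positive probability, there is a rising layer $l$ on which $K_j(l,\cdot)$ takes both the value $1 - \pi_j$ and larger values. Let $x$ be the largest solution of $K_j(l,x) = 1 - \pi_j$. Every $y > (l,x)$ has $K_j(y) > 1 - \pi_j$, so $(L_j,S_j) \le (l,x)$ almost surely. Translate $(l,x)$ to $(0,0)$. For $s \ge 0$, we then have
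\[
  1 - K_j(0,s) = e^{-s} \, \expec[ e^{S_j} \1(L_j = 0) ] = \pi_j e^{-s}.
\]
Thus $\pi_j/(1-V_j)$ equals $e^{S_j + E}$ if $Y_j > (0,0)$ and is at most one otherwise. By \eqref{eq:E}, almost surely some $j$ has $(L_j,S_j) = (0,0)$, as required.

For the converse, take $\bX = \bV$ with the path of Proposition~\ref{prop:stable}, and take $f_{t,j} = H_j^{-1} \circ \psi_{t,j}$ with $H_j^{-1}(1-\pi_j)$ redefined as zero. This preserves monotonicity and ensures that $f_{t,j}(u_j(t)) = 0$. By \eqref{eq:stable}, the left-hand side of \eqref{eq:limit} equals $H$ for all $t$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:margin}}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
For $\bx \ge \bm{0}$, relation \eqref{eq:match} shows that the limit is
\[
  \Pr( \exists j : V_j > 1 - \pi_j e^{-x_j} ) = \Pr( \exists j : S_j^0 + E > x_j ) = \expec[ e^{\max(\bS^0 - \bx)} ].
\]
The general case follows by shifting $t$.
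\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Replacing $X_j$ and $Y_j$ by their negatives if necessary, we may assume that $l$ is rising. After adding a constant to $S_j$, we may also assume that $\Pr(L_j = l, S_j < 0) > 0$. Then $K = K_j(l,\cdot)$ satisfies $K(-\eta) < K(0) < K(\eta)$ for all $\eta > 0$.

Let $F_t$ be the cdf of $X_j$ given $R > t$, which is continuous. Since $Z_j$ has no atoms, the nesting principle shows that $F_t(X_j)$ converges to $V_j$ jointly with \eqref{eq:joint}. The cdf of $(V_j,E)$ being continuous, the joint cdfs converge uniformly. Hence
\begin{equation}
\label{eq:flow}
  \sup_{y \in \reals} \lvert F_{t+s}(y) - \psi_{s,j}(F_t(y)) \rvert \to 0, \qquad t \to \infty,
\end{equation}
uniformly for $s$ in bounded subsets of $[0,\infty)$. Recall that $\psi_{s,j}(K(x)) = K(x-s)$.

Choose $q(t)$ such that $F_t(q(t)) = K(0)$. We claim that
\begin{equation}
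\label{eq:q}
  F_t(q(t+x)) \to K(x), \qquad x \in \reals.
\end{equation}
For $x \le 0$, this is \eqref{eq:flow} at time $t + x$ with $s = -x$. For $x > 0$, relation \eqref{eq:flow} gives $\psi_{x,j}(F_t(q(t+x))) \to K(0)$. Since $\psi_{x,j}(K(x \pm \eta)) = K(\pm\eta)$, the number $F_t(q(t+x))$ eventually lies between $K(x-\eta)$ and $K(x+\eta)$. This proves \eqref{eq:q}.

Fix $\eta > 0$. For large $t$ and all $s \in [\eta,2\eta]$, relation \eqref{eq:flow} gives $F_{t+s}(q(t)) < K(0)$, and so $q(t) < q(t+s)$. By iteration, this inequality holds for all $s \ge \eta$. The nondecreasing function $q_*(t) = \inf_{r \ge t} q(r)$ therefore satisfies $q(t-\eta) \le q_*(t) \le q(t)$ for large $t$. Put
\[
  g_{j,l}(y) = \sup \{ t \ge 0 : q_*(t) \le y \}, \qquad \sup \varnothing = -\infty.
\]
For fixed $x$ and large $t$,
\[
  F_t(q(t+x-\eta)) \le \Pr \{ g_{j,l}(X_j) - t \le x \mid R > t \} \le F_t(q(t+x+\eta)).
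\]
By \eqref{eq:q}, the middle term tends to $K(x)$. By nesting, the event in it agrees asymptotically with $\{F_t(X_j) \le K(x)\}$. In the limit, $\{V_j \le K(x)\} = \{S_j^l + E \le x\}$ almost surely. Hence $g_{j,l}(X_j) - t$ converges to $S_j^l + E$, jointly with $R - t$ and with the corresponding variables for other pairs $(j,l)$. Subtract $R - t$ to conclude.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:cop}}

\begin{lemma}
\label{lem:entrance}
Let $\bV$ be the rank vector of a $d$-variate layered vector with driver $E$. Suppose that, for some $\bw \in [0,1]^d$,
\begin{equation}
\label{eq:entrance}
  0 \le \rho(\bV - \bw) \le E \quad \text{almost surely}.
\end{equation}
Then $\bV$ is the rank vector of a layered GP vector of type $\rho$ with driver $E$, such that $K_j(0,0) = w_j$ whenever $\Pr(L_j = 0) > 0$. Conversely, every layered GP vector of type $\rho$ satisfies \eqref{eq:entrance} with $w_j = K_j(0,0)$.
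\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:entrance} is almost surely strict, because $V_j \ne w_j$. By Fubini's theorem, almost surely $0 < \rho(\bV(s) - \bw) \le s$ for almost every $s > 0$. The paths are continuous and monotone. Hence $\rho(\bV(0) - \bw) = 0$, and there is an index $j$ with $V_j(0) = w_j < V_j(s)$ for all $s > 0$.

Call $(l,x)$ an entrance point of component $j$ if $\delta_j(l) = 1$ and $K_j(l,x) = w_j < K_j(l,x+s)$ for all $s > 0$. Such a point is the largest solution of $K_j(y) = w_j$, so each component has at most one. We have just seen that, almost surely, $(L_j,S_j)$ is the entrance point of $j$ for some $j$.

Suppose that $j$ has entrance point $y_j$. If $\rho = \max$, then $V_j(0) \le w_j$, and so $(L_j,S_j) \le y_j$. If $\rho = \min$, then $V_j(s) > w_j$ for almost every $s > 0$, and letting $s \downarrow 0$ gives $(L_j,S_j) \ge y_j$. Translate $y_j$ to $(0,0)$. For the components without an entrance point, make all labels negative if $\rho = \max$ and positive if $\rho = \min$, and put $\delta_j(0) = 1$. The result is as required.

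For the converse, the first inequality follows from Proposition~\ref{prop:stable}. The second one holds because $\rho(\bV(0) - \bw) \le 0$ and the paths are $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copula}]
(i) The set of all copulas is compact, so it suffices to show that $\cC_\rho$ is closed. Consider a convergent sequence in $\cC_\rho$, with rank vectors $\bV^n$, drivers $E^n$ and points $\bw^n$ as in Lemma~\ref{lem:entrance}. Along a subsequence, $(\bV^n,E^n) \dto (\bV,E)$ and $\bw^n \to \bw$. By \eqref{eq:stable}, Lemma~\ref{lem:core} applies, and $\bV$ is the rank vector of a layered vector with driver $E$. Condition \eqref{eq:entrance} passes to the limit, and Lemma~\ref{lem:entrance} concludes the argument.

(ii) Let $C_{t_n} \to C$ with $t_n \to \infty$, and let $\bV \sim C$. We have to show that $C \in \cC_\rho$. Let $F_{t,j}$ be the cdf of $X_j$ given $A_t$. Passing to a subsequence, we may assume that, for every $k \in \mathbb{N}$,
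\begin{equation}
\label{eq:wk}
  F_{t_n}( \bu(t_n + 1/k) ) \to \bw^k, \qquad n \to \infty.
\end{equation}
On $A_{t_n}$, the event $A_{t_n+1/k}$ agrees almost surely with $\{ \rho( F_{t_n}(\bX) - F_{t_n}(\bu(t_n+1/k)) ) > 0 \}$. The event $B_k = \{\rho(\bV - \bw^k) > 0\}$ therefore has probability $e^{-1/k}$, and the law of $F_{t_n}(\bX)$ given $A_{t_n+1/k}$ converges to that of $\bV$ given $B_k$. The latter has continuous margins. Its copula is thus $\lim_n C_{t_n+1/k}$, which is $C$ by \eqref{eq:slow}.

Fix $k$ and put $\eps = 1 - e^{-1/k}$. Let $\chi_j$ be the cdf of $V_j$ given $B_k$, and let $\varphi_j : [0,1] \to [0,1]$ be its quantile function, with $\varphi_j(0) = 0$. Then $\chi_j \circ \varphi_j$ is the identity. Since $\lvert \chi_j(v) - v \rvert \le \eps$, also $\lvert \varphi_j(v) - v \rvert \le \eps$. Let $\bT$ have the law of $\bV$ given the complement of $B_k$. Since $\varphi(\bV)$ has the law of $\bV$ given $B_k$,
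\[
  \law(\bV) = \eps \, \law(\bT) + (1-\eps) \, \law(\varphi(\bV)).
\]
Let $N$ be independent of $\bT$, with $\Pr(N = i) = \eps(1-\eps)^i$ for $i \ge 0$. Iterating the last identity shows that $\bX^k = \varphi^N(\bT)$ has cdf $C$, where powers denote composition. Put $R^k = \eps N$.

For $a \ge 0$, let $i = \lfloor a/\eps \rfloor + 1$ and $f^k_a = \chi^i$. The event $R^k > a$ is the event $N \ge i$. Conditionally on it, $(f^k_a(\bX^k), R^k - \eps i)$ has the law of $(\bX^k,R^k)$, and $\lvert \eps i - a \rvert \le \eps$. Now let $k \to \infty$ along a subsequence for which $\bw^k \to \bw$ and $(\bX^k,R^k) \dto (\bV,E)$. Then $E$ is unit exponential. By Lemma~\ref{lem:core}, $\bV$ is the rank vector of a layered vector with driver $E$.

Finally, $\rho(\bT - \bw^k) \le 0$ implies $\rho(\bX^k - \bw^k) \le R^k$, while $\rho(\bX^k - \bw^k) > 0$ with probability $e^{-1/k}$. In the limit we obtain \eqref{eq:entrance}, and so $C \in \cC_\rho$.

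(iii) Combine Proposition~\ref{prop:stable} with \eqref{eq:stable}.
\end{proof}

\begin{lemma}
\label{lem:compare}
Let $\bY$ be a $d$-variate layered vector and let $\bX^n$ be real vectors with continuous margins on the same probability space. Let $(\tilde{\bX}^n,\tilde{\bY})$ be an independent copy of $(\bX^n,\bY)$. If $\1(\tilde{X}_j^n \le X_j^n) - \1(\tilde{Y}_j \le Y_j) \to 0$ in probability for every $j$, then the copula of $\bX^n$ converges to that of $\bY$.
\end{lemma}

\begin{proof}
Take conditional expectations given $(\bX^n,\bY)$. The probability integral transform of $X_j^n$ then converges to $V_j$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
The members of $\cG$ are copulas of layered GP vectors of type $\max$ with all labels zero. They satisfy $\psi_{1,j}(v) \le v$ for all $j$ and $v$. This inequality passes to the limit $(\bV,E)$ in the proof of Theorem~\ref{thm:copula}(i), which therefore has no falling layers by Proposition~\ref{prop:ranks}(iv).

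Conversely, let $\bY$ be of type $\max$ without falling layers. We may take $\delta_j \equiv 1$, as this does not change $\bV$. The vector $\bS^{(n)} = n\bL + \bS - \max(n\bL + \bS)$ is a real-valued spectral vector, and almost surely $\max(n\bL + \bS) = 0$ for all large $n$. Lemma~\ref{lem:compare} thus applies to $\bX^n = \bS^{(n)} + E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:RTI}]
Let $C$ be a limit point of $C_t$, represented as in the proof of Theorem~\ref{thm:copula}(ii). By \eqref{eq:wk} and the monotonicity of $\bu$, we have $w_j \ge \limsup_n F_{t_n,j}(u_j(t_n))$. For $y \ge u_j(t_n)$, the event $\{X_j > y\}$ is contained in $A_{t_n}$. The assumption therefore passes to the limit in the form
\begin{equation}
\label{eq:RTI}
  v' \mapsto \Pr(V_k \le v \mid V_j > v') \text{ is nonincreasing on } (w_j,1), \qquad j \ne k.
\end{equation}

Suppose that $l$ is a falling layer of component $k$. Then $l < 0$, and there is $j \ne k$ with $\Pr(L_k = l, L_j = 0) > 0$. For this $j$, we have $K_j(0,0) = w_j$. By Proposition~\ref{prop:stable}, given $Y_j > (0,s)$ with $s \ge 0$,
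\begin{equation}
\label{eq:tilt}
  Y_k = \bigl( L_k, \; S_k + \delta_k(L_k)(s - S_j + E') \bigr),
\end{equation}
where the law of $(\bL,\bS,E')$ does not depend on $s$ and gives positive mass to $\{L_k = l\}$. Hence $\Pr\{Y_k \le (l,x) \mid Y_j > (0,s)\}$ is nondecreasing in $s > 0$, and it is not constant if $x$ is sufficiently negative. This contradicts \eqref{eq:RTI}. By Theorem~\ref{thm:closure}, $C$ belongs to the closure of $\cG$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:ex}}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) Let $b \to \infty$ be the common threshold. By asymptotic independence, the law of $\bX$ given $A_t$ is within $o(1)$ in total variation of the law obtained by drawing $i$ uniformly from $\{1,\ldots,d\}$ and conditioning on $X_i > b$. Under the latter, $X_i$ is an increasing function of a unit exponential variable $E$, and $X_i - b \to 0$ in probability. For $k \ne i$, we have $X_k = r_{ik} X_i + N_k$, where, given $i$, the $N_k$ are nondegenerate normal variables, jointly independent of $E$, with a law that does not depend on $b$.

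Put $Y_i = (0,E)$. For $k \ne i$, let $S_k = 0$ and let $L_k$ be a negative number that encodes the pair $(r_{ik},N_k)$ in a strictly increasing way for the lexicographic order. This is possible because $r_{ik}$ takes finitely many values. Lemma~\ref{lem:compare} gives convergence to the copula of $\bY$. The negative labels have no atoms, so Theorem~\ref{thm:closure} applies.

(ii) Let $\nu$ be the degrees of freedom, $\Sigma$ the dispersion matrix and $b$ the threshold. Given $A_t$, the vector $\bX/b$ converges to a vector $(\xi_1,\xi_2)$ with density proportional to $(\bx^\top \Sigma^{-1} \bx)^{-(\nu+2)/2}$ on $\{\max(\bx) > 1\}$. The margins are continuous, so the copulas converge. By homogeneity, the law of $\xi_2/\xi_1$ given $\xi_1 = x > 1$ does not depend on $x$, and its support is $\reals$. Hence $\Pr(\xi_2 \le -1 \mid \xi_1 > x)$ is strictly increasing in $x > 1$, and the same holds with the indices interchanged.

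On the other hand, a layered GP vector of type $\max$ has $\pi_j > 0$ for some $j$. If it has no falling layers, then \eqref{eq:tilt} shows that $\Pr(V_k \le v \mid V_j > v')$ is nonincreasing in $v' \in (1-\pi_j,1)$. By Theorem~\ref{thm:closure}, the copula of $(\xi_1,\xi_2)$ is not in the closure of $\cG$.

(iii) We have $e^x \Pr(X_2 > x \mid \alpha, W_1) = e^{\alpha W_1} \wedge e^x$, which converges in $L^1$ to $e^{\alpha W_1}$, a variable with mean $\kappa$. Hence $\Pr(X_2 > x) \sim \kappa e^{-x}$. Moreover, given $X_2 > x$, the pair $(X_1, X_2 - x)$ converges in total variation to a pair of independent variables, the first one continuous and the second one unit exponential. It follows that $\bu$ is a threshold path and that, given $A_t$, each component is the only one to exceed with probability tending to $1/2$.

If the second component exceeds, let $L_1$ be a negative, strictly increasing function of the limit of $X_1$. If the first one exceeds, then $X_1 = u_1(t) + E$ and
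\[
  X_2 = \alpha \, u_1(t) + \alpha \, (W_2/\alpha + E).
\]
As $t \to \infty$, two independent values of this form are ordered lexicographically by $(\alpha, W_2/\alpha + E)$, and they lie below $u_2(t)$ with probability tending to one. Apply Lemma~\ref{lem:compare}.
\end{proof}

\end{document}
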